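# Counting walks from node embeddings: tight bounds for network hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashing methods such as QUINT embed each node of an $n$-node network of maximum degree $\psi$ by compressing its adjacency row. They estimate common neighbors at a dimension independent of $n$, and have been proposed for higher powers of the adjacency matrix $A$ as well. We determine what the higher powers cost. Fix $k\ge3$, let $\psi\ge 2$, and let $n/\psi$ and $1/\varepsilon$ exceed constants depending on $k$. Allow shared randomness and a decoder that reads all $n$ embeddings. Then estimating a given entry of $A^k$ within $\varepsilon\psi^{k-1}$, with probability $2/3$, takes
$$\Theta_k\Big(\min\Big\{\psi\log\tfrac n\psi,\ \ \varepsilon^{-2/3}\log\tfrac n\psi+\psi\log\big(1+\tfrac1{\varepsilon^2\psi}\big)\Big\}\Big)$$
bits per node. So the dimension must grow with $n$, but the coefficient of $\log n$ is far below the $\varepsilon^{-2}$ of neighbor sampling. Deciding whether an entry is zero costs as much as an adjacency list, up to a factor depending on $k$, even if nodes see $r$ hops for any $r<k/2$.

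## 1 Introduction

A network can be embedded very quickly if each node's embedding depends only on its own neighbors. One pass over the edges suffices, and a new edge changes only two embeddings. QUINT, due to Bera, Pratap, Verma, Sen and Chakraborty [1], is such a method. It hashes the neighbors of a node into $d$ bins and records which bins are occupied.

These embeddings estimate entries of $A$ and $A^2$ with $d$ depending only on $\psi$ and the failure probability. Many proximity measures also use longer walks, and [1] estimates $A^4$ and higher even powers by combining the embeddings of all nodes. Its error bound for $A^4$ is $\tilde O(\psi^3)$, whereas no entry of $A^4$ exceeds $\psi^3$. We ask how much a better analysis, decoder or embedding could achieve.

**Major contributions:** The following hold for every fixed $k\ge3$, under the assumptions in Theorems 1 and 2.

**(i) The optimal dimension.** We determine, up to a factor depending only on $k$, the dimension needed to estimate an entry of $A^k$ within $\varepsilon\psi^{k-1}$.

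**(ii) A limit for QUINT.** No embedding of adjacency rows whose dimension is independent of $n$ can reduce the error for $A^4$ to a small constant times $\psi^3$. Telling zero entries from nonzero ones needs $\Omega(\psi\log(n/\psi))$ bits.

**(iii) An embedding that beats sampling.** Sampling neighbors gives $O(\varepsilon^{-2}\log n)$ bits. Our embedding, SCOUT, uses $O(\varepsilon^{-2}+\varepsilon^{-2/3}\log(n/\psi))$ bits when $\varepsilon\ge\psi^{-1/2}$. Like QUINT, it is computed in one pass and merged by bitwise OR.

**(iv) Extra hops.** The $\log n$ lower bounds persist when nodes see $r<k/2$ hops. They disappear at $r\ge k/2$.

**Organisation:** Section 2 gives the model and the main theorems, and Section 3 discusses earlier work. SCOUT is described in Section 4 and analysed in Section 5. Section 6 proves the lower bounds, and Section 7 lists open questions.

## 2 Problem statement and background

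Let $G$ be a simple undirected network on $[n]$ with adjacency matrix $A$ and degrees at most $\psi$. Write $\Gamma(v)$ for the set of neighbors of $v$. The entry $A^k_{ij}$ counts the walks with $k$ edges from $i$ to $j$, and lies in $[0,\psi^{k-1}]$. Logarithms are binary. Constants in asymptotic notation may depend on $k$ and on nothing else.

The *$r$-hop view* of $v$ is the set of edges with an endpoint at distance at most $r-1$ from $v$. An *$r$-hop embedding of dimension $d$* computes $\sigma_v\in\{0,1\}^d$ from $v$, its view, and a shared random string. As with the random map of QUINT, this string is not counted in $d$. A 1-hop embedding is thus an arbitrary randomized compression of adjacency rows.

**Walk estimation problem:** A decoder receives the random string, all of $\sigma_1,\dots,\sigma_n$, and a pair $i,j$. For every $G$, $i$ and $j$, its output must be within $\varepsilon\psi^{k-1}$ of $A^k_{ij}$ with probability at least $2/3$. In the *zero test*, it must instead decide whether $A^k_{ij}=0$, with the same probability.

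The decoder has to read more than $\sigma_i$ and $\sigma_j$ when $k>2r$, since neither endpoint need see the middle of a walk. The estimator for $A^4$ in [1] also reads all the embeddings.

Throughout, put
$$\Lambda=\log\frac n\psi,\qquad Q=\psi\log\Big(1+\frac1{\varepsilon^2\psi}\Big),\qquad s_*=\min\{\psi,\varepsilon^{-2/3}\}.$$
Below, $c_k>0$ is a sufficiently small constant and $C_k$ is a sufficiently large one.

**Theorem 1.** *Let $k\ge3$, $\psi\ge2$, $n\ge C_k\psi$ and $0<\varepsilon\le c_k$. The least dimension of a 1-hop embedding for walk estimation is*
$$\Theta\big(\min\{\psi\Lambda,\ \varepsilon^{-2/3}\Lambda+Q\}\big).$$

For $\varepsilon\ge\psi^{-1/2}$ this is $\Theta(\varepsilon^{-2}+\varepsilon^{-2/3}\Lambda)$. For example, [1, Theorem 6] attains $\varepsilon=O(\psi^{-1/2})$ at $k=2$. For large $\psi$, that accuracy costs $\Theta(\psi+\psi^{1/3}\Lambda)$ bits at every fixed $k\ge3$.

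**Theorem 2.** *Let $k\ge3$, $1\le r<k/2$, $\psi\ge2$ and $n\ge C_k\psi$.*

*(a) Every $r$-hop embedding for the zero test has dimension $\Omega(\psi\Lambda)$.*

*(b) If $0<\varepsilon\le c_k$ and $n\ge C_k\psi s_*^2$, every $r$-hop embedding for walk estimation has dimension $\Omega(s_*\Lambda)$.*

Part (a) is tight, since an adjacency row can be written in $\lceil\psi\log(en/\psi)\rceil$ bits. Theorem 1 shows that (b) is tight as $n\to\infty$ with $\psi$ and $\varepsilon$ fixed.

The condition $r<k/2$ is necessary. If $r\ge k/2$, each node can list the endpoints of its walks of lengths $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$, hashed into $[3\psi^k]$. Counting matches between the first list of $i$ and the second list of $j$ gives $A^k_{ij}$ exactly with probability at least $2/3$.

**Consequences for QUINT:** Theorem 10 of [1] works at a dimension independent of $n$ and leaves its success probability implicit. Besides the error bound above, it states that zero entries of $A^4$ are estimated as zero. Its proof applies a guarantee for one pair of nodes to all $n$ intermediate nodes at once. By Theorem 2(a), no decoder can separate zero from nonzero entries with probability $2/3$ at such a dimension once $n$ is large. By Theorem 1, even error $c_4\psi^3$ requires $\Omega(\Lambda)$ bits. These are worst-case statements and do not concern the experiments in [1].

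## 3 Related Work

The case $k=2$ is set intersection. QUINT handles it with BinSketch [2], which is a Bloom filter [3] with one hash function. Pagh, Stöckel and Woodruff [4] prove optimal space bounds for estimating intersections, and one-way disjointness of $\psi$-element sets costs $\Theta(\psi\log\psi)$ bits [5]. Our term $Q$ is the counterpart of these two-party bounds, which do not grow with $n$. The main new feature of Theorem 1 is the term $\varepsilon^{-2/3}\Lambda$.

NodeSketch [6], COLOGNE [7] and BUDDY [8] capture longer-range structure by passing sketches along edges for several rounds. Theorem 2 applies to any such scheme with fewer than $k/2$ rounds, whatever its aggregation rule.

A 1-hop embedding with our decoder is a protocol in the distributed sketching model of Becker et al. [9]. They prove deterministic lower bounds, on networks of unbounded degree, by letting a node send its messages for several possible neighborhoods. We borrow this device. Holm and Lolck [10] likewise let the decoder wire part of the network. For randomized protocols, Nelson and Yu [11] and Yu [12] prove $\Omega(\log^3n)$ bounds for spanning forests and connectivity. We know of no earlier lower bound that grows with $n$ for a single walk query of fixed length, at bounded degree and constant failure probability. Reducing from adjacency queries cannot give one, since Bloom filters answer those with $O(\psi)$ bits.

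The best earlier upper bounds that we know are adjacency lists and the folklore $O(\varepsilon^{-2}\log n)$ from sampling. Treating heavy intermediate nodes separately and sampling the rest is familiar from bidirectional estimators such as that of Banerjee and Lofgren [13]. Those explore the network after the query is known, whereas an embedding is fixed beforehand. Holm et al. [14] combine sampled neighbors with short codes for the other edges in order to find spanning forests. SCOUT has a similar two-part design.

## 4 SCOUT embedding

Naming a neighbor costs about $\log n$ bits. Checking whether a given candidate is a neighbor costs only a few bits per neighbor. SCOUT therefore names about $s$ sampled neighbors of each node. The decoder uses the names to find the nodes that carry many walks, checks edges between those nodes cheaply, and uses sampling only for the remainder. This lowers the normalized variance from $s^{-1}$ to $s^{-3}$.

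A *filter* of a set $T$, with *capacity* $b$ and *depth* $h\ge1$, consists of $h$ BinSketch blocks. Each block has its own uniformly random map $\pi:[n]\to[2b]$ and stores the indicator vector of $\pi(T)$. The filter *accepts* $v$ if bit $\pi(v)$ is set in every block. It is *saturated* if some block has more than $b$ ones, which is impossible when $|T|\le b$.

Let $\phi$ be the product over the blocks of the fraction of ones. The *score* of $v$ is $(\mathbf 1[v\text{ is accepted}]-\phi)/(1-\phi)$, or $0$ if the filter is saturated. Given the hash values of the members of $T$, non-members are accepted independently with probability $\phi$. This gives the following.

**Observation 3.** *Condition on the hash values of the members, and suppose the filter is not saturated. Then $\phi\le2^{-h}$ and members have score $1$. The scores of non-members are independent, with mean $0$ and variance $\phi/(1-\phi)\le2^{1-h}$.*

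A set is *drawn at rate $p$* if it contains each node independently with probability $p$. All sets and maps below come from the shared random string.

---

**Algorithm 1: SCOUT embedding**

**Parameters:** walk length $k$, integer $s\le\psi$

1. Set $\Delta=\min\{\psi,s^3\}$, $p=s/\psi$ and $q=\Delta/\psi$.
2. For $t=1,\dots,k-1$, independently draw $F_t,F'_t,S_t$ at rate $p$ and $U_t$ at rate $q$. Put $U_k=U_{k-1}$.
3. Let $L=\bigcup_t(F_t\cup F'_t\cup S_t)$ be the set of *landmarks*.
4. The *long filter* of $v$ is a filter of $\Gamma(v)\cap L$ with capacity $20ks$ and depth $\lceil2\log(5000kqn)\rceil$.
5. For $t=1,\dots,k$, the *$t$-th short filter* of $v$ is a filter of $\Gamma(v)\cap U_t$ with capacity $6\Delta$ and depth $1+\lceil\log(s^3/\Delta)\rceil$.
6. Let $\sigma_v$ be the concatenation of these filters. All blocks of all nodes use independent maps.

---

For a set $F$, let $P(F)$ be the diagonal matrix with entries $\mathbf 1[v\in F]/p$.

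---

**Algorithm 2: Estimate $A^k_{ij}$**

1. Let $R=\{i,j\}\cup L\cup\bigcup_tU_t$. Join $v\in R$ to $x\in L$ if the long filter of $v$ is not saturated and accepts $x$. Let $\tilde H$ be the resulting symmetric $n\times n$ adjacency matrix.
2. For $2\le\ell\le k-1$, compute $Y_\ell=\psi^{1-\ell}\,\tilde HP(F_1)\tilde H\cdots P(F_{\ell-1})\tilde H$. Compute $Y'_\ell$ in the same way from the sets $F'_t$.
3. Let $K_\ell(u)=\{v:\max(Y_\ell(u,v),Y'_\ell(u,v))\ge1/s\}$. Set $D_1=K_{k-1}(j)$, and $D_t=K_t(i)$ for $2\le t\le k-1$.
4. For $1\le t\le k-1$, let $W_t$ be diagonal, with entry $\mathbf 1[v\in U_t]/q$ if $v\in D_t$ and $\mathbf 1[v\in S_t]/p$ otherwise. Put $V_t=D_t\cap U_t$. Also put $V_0=\{i\}$ and $V_k=\{j\}$.
5. For $1\le t\le k$, let $B_t$ equal $\tilde H$ outside $V_{t-1}\times V_t$. On that set, let $B_t(u,v)$ be the score of $v$ in the $t$-th short filter of $u$ if $t<k$, and the score of $u$ in the $k$-th short filter of $j$ if $t=k$.
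6. Return $(B_1W_1B_2\cdots W_{k-1}B_k)_{ij}$.

---

The set $D_1$ is found from $j$ because locating a node through landmarks takes a walk of at least two edges.

## 5 Analysing SCOUT

**Theorem 4.** *For every $k\ge3$ there is $s_0$ such that the following holds whenever $s_0\le s\le\psi\le n/2$. SCOUT has dimension $O(s\Lambda+\psi\log(1+s^3/\psi))$. With probability at least $2/3$, Algorithm 2 errs by at most $10\cdot8^{k/2}s^{-3/2}\psi^{k-1}$.*

We take $s_0\ge2^k$, and large enough that each probability bound below that tends to zero with $s$ is at most $0.01$. Note that $s\le\Delta\le s^3$. We use the Chernoff bound in the form $\Pr[X\ge y]\le2^{-y}$, valid for a sum $X$ of independent indicators and $y\ge6\,\mathbb EX$ [15, Theorem 4.4].

### 5.1 Time and space complexity

**Lemma 5.** *The dimension of SCOUT is $O(s\Lambda+\psi\log(1+s^3/\psi))$.*

*Proof.* The short filters use $O(\Delta\log(2s^3/\Delta))$ bits. This is $O(\psi\log(1+s^3/\psi))$ both when $\Delta=s^3$ and when $\Delta=\psi$. The long filter uses $O(s\log(qn))=O(s\Lambda+s\log s)$ bits. The function $x\mapsto x\log(1+y/x)$ is increasing for each $y>0$, so
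$$\psi\log(1+s^3/\psi)\ge s\log(1+s^2)\qquad\text{for all real }0<s\le\psi.\tag{1}$$
This absorbs the term $s\log s$. ∎

Each edge sets $O(\log n)$ bits, at positions that do not depend on the other edges. Hence one pass suffices, and embeddings of different edge sets merge by bitwise OR. Algorithm 2 uses polynomially many arithmetic operations and hash evaluations.

### 5.2 Recovering the edges at landmarks

The *ideal decoder* is Algorithm 2 with $A$ in place of $\tilde H$.

**Lemma 6.** *Algorithm 2 and the ideal decoder agree with probability at least $0.97$.*

*Proof.* Let $H$ consist of the edges of $G$ with one endpoint in $L$ and the other in $R$. Replacing $A$ by $H$ does not change the ideal output. Indeed, only $D_t\cap R$ affects $W_t$, and it is determined by walks of length at least two between nodes of $R$ whose inner nodes are landmarks. In the final product, a step between nodes of nonzero weight either uses a score or has an endpoint in some $S_t$.

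Let $\mathcal B$ be the set of nodes within $H$-distance $2k$ of $\{i,j\}$. Suppose that $\tilde H\subseteq H$ and that $\tilde H$ contains all edges of $H$ inside $\mathcal B$. Then $H$ and $\tilde H$ give the same $V_t$ and $W_t$, and every $V_t$ is within distance $k-1$ of $\{i,j\}$. In a nonzero term of the final product, each maximal run of $H$-edges starts in some $V_t$ and has length at most $k$. It therefore stays in $\mathcal B$, and the outputs agree. It remains to show that both suppositions are likely.

Nodes other than $i,j$ belong to $R$ independently, each with probability at most $4kq$. So $\mathbb E|R|\le5kqn$, and $|R|\le500kqn$ with probability at least $0.99$. Given this, Observation 3 and a union bound over $|R|^2$ pairs show that $\tilde H$ has a false edge with probability at most $0.01$.

An edge inside $\mathcal B$ can be missing only if some $v\in\mathcal B$ has more than $20ks$ landmark neighbors. A shortest $H$-path from $\{i,j\}$ to $v$ has $\ell\le2k$ further nodes, all in $R\setminus\{i,j\}$. There are at most $2\psi^\ell$ candidate paths in $G$, and each lies in $R$ with probability at most $(4kq)^\ell$. At least $18ks$ neighbors of $v$ off the path must be landmarks. That event is independent of the samples at the path's nodes, and has probability at most $2^{-18ks}$. The total is at most $2(2k+1)(4ks^3)^{2k}2^{-18ks}\le0.01$. ∎

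For the rest of this section, all quantities refer to the ideal decoder.

### 5.3 Estimating walks from weighted samples

For $\ell\ge1$ put $a_\ell(u,v)=A^\ell_{uv}/\psi^{\ell-1}$. This function is symmetric and satisfies
$$0\le a_\ell\le1,\qquad\sum_va_\ell(u,v)\le\psi,\qquad\sum_xa_\ell(u,x)a_{\ell'}(x,v)=\psi\,a_{\ell+\ell'}(u,v).\tag{2}$$
The next lemma is the standard orthogonal expansion of a multilinear form.

**Lemma 7.** *Let $1\le\ell\le k$. Let $J_1,\dots,J_{\ell-1}$ be diagonal matrices with mutually independent diagonal entries, where $J_t(x)$ has mean $1$ and variance $\psi\tau_t(x)$. Then $Y=\psi^{1-\ell}(AJ_1A\cdots J_{\ell-1}A)_{uv}$ has mean $a_\ell(u,v)$, and*
$$\operatorname{Var}Y=\sum_{T}\psi^{-m}\sum_{x_1,\dots,x_m}\ \prod_{l=1}^m\tau_{t_l}(x_l)\prod_{l=0}^ma_{t_{l+1}-t_l}(x_l,x_{l+1})^2.\tag{3}$$
*Here $T=\{t_1<\dots<t_m\}$ ranges over the nonempty subsets of $[\ell-1]$, with $(t_0,x_0)=(0,u)$ and $(t_{m+1},x_{m+1})=(\ell,v)$.*

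*If all $\tau_t(x)\le1/s$, the term of $T$ is at most $s^{-m}a_\ell(u,v)$. In that case $\operatorname{Var}Y\le2^{\ell-1}a_\ell(u,v)/s$ and $\mathbb EY^2\le2a_\ell(u,v)$.*

*Proof.* Expand $Y$ in the centered variables $J_t(x)-1$. The constant term is $a_\ell(u,v)$. The monomial $\prod_l(J_{t_l}(x_l)-1)$ has coefficient $\psi^{-m}\prod_la_{t_{l+1}-t_l}(x_l,x_{l+1})$. Distinct monomials are orthogonal, which gives (3). For the bounds, replace each $a^2$ by $a$, sum using (2), and recall that $s\ge2^k$. ∎

The entries of $P(F_t)$ have variance at most $\psi/s$. So plain sampling has normalized error $O(s^{-1/2})$, which is the folklore bound. We use it only to locate heavy nodes.

**Lemma 8.** *For $2\le\ell\le k-1$ and all $u,v$, we have $\mathbb E|K_\ell(u)|\le2s\psi$ and*
$$a_\ell(u,v)\sqrt{\Pr[v\notin K_\ell(u)]}\le2^k/s.$$

*Proof.* Let $a=a_\ell(u,v)$. Markov's inequality gives $\Pr[v\in K_\ell(u)]\le2sa$, and (2) gives the first claim. The second is trivial if $a<2/s$. Otherwise Chebyshev's inequality and Lemma 7 give
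$$\Pr[Y_\ell(u,v)<1/s]\le\frac{4\operatorname{Var}Y_\ell(u,v)}{a^2}\le\frac{2^k}{sa}.$$
The independent copy $Y'_\ell$ squares this bound. ∎

Let $Z_0=\psi^{1-k}(AW_1A\cdots W_{k-1}A)_{ij}$. This would be the normalized output if all scores were exact.

**Lemma 9.** $\mathbb E\,(Z_0-a_k(i,j))^2\le8^ks^{-3}$.

*Proof.* Condition on all $F_t$ and $F'_t$, which fixes the sets $D_t$. The entries of the $W_t$ are then independent with mean $1$, and $\tau_t(v)\le1/s$. If $v\in D_t$ then $\tau_t(v)=(1/q-1)/\psi\le s^{-3}$, because either $q=1$ or $q=s^3/\psi$. The conditional mean of $Z_0$ is $a_k(i,j)$, so we must bound the expectation of (3).

Fix $t$. Of the two quantities $a_t(i,v)$ and $a_{k-t}(v,j)$, let $\alpha(v)$ be the one used to define $D_t$ and let $\beta(v)$ be the other. Thus $\alpha$ is the second for $t=1$ and the first for $t\ge2$. We have $\sum_v\beta(v)\le\psi$ and $\mathbb E\tau_t(v)\le s^{-3}+s^{-1}\Pr[v\notin D_t]$. Lemma 8 gives
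$$\alpha(v)^2\,\mathbb E\tau_t(v)\le(1+4^k)s^{-3},\qquad\alpha(v)\,\mathbb E\tau_t(v)\le(1+2^k)s^{-2}.$$

If $T=\{t\}$, its expected term is
$$\psi^{-1}\sum_v\alpha(v)^2\beta(v)^2\,\mathbb E\tau_t(v)\le(1+4^k)s^{-3}.$$

If $T=\{t<t'\}$, use $\tau_{t'}\le1/s$, replace squares by first powers, and sum over $x_2$ by (2). The expected term is at most
$$s^{-1}\psi^{-1}\sum_v\alpha(v)\beta(v)\,\mathbb E\tau_t(v)\le(1+2^k)s^{-3}.$$

If $|T|\ge3$, the term is at most $s^{-3}$ by Lemma 7. There are fewer than $2^{k-1}$ sets $T$, and the lemma follows. ∎

### 5.4 Estimating edges between heavy nodes

The short filters may have a constant false-positive rate. We show that their errors cancel well enough. Let $Z$ be the ideal output divided by $\psi^{k-1}$.

**Lemma 10.** *There is an event $\mathcal E$ of probability at least $0.98$ such that $\mathbb E[(Z-Z_0)^2\mathbf 1_{\mathcal E}]\le2^{k+1}s^{-3}$.*

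*Proof.* Let $\mathcal E_1$ be the event that $|D_t|\le s^{3/2}\psi$ for every $t$. By Lemma 8 it fails with probability at most $2k/\sqrt s\le0.01$.

Let $\mathcal E_2$ be the event that every short filter consulted by the decoder holds at most $6\Delta$ elements. For $t<k$, the set $V_{t-1}$ is independent of $U_t$ and has expected size at most $2s\Delta$. Step $k$ consults a single filter. So $\mathcal E_2$ fails with probability at most $2ks\Delta2^{-6\Delta}\le0.01$. Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

Condition on sample sets satisfying $\mathcal E$, and on the hash values of the members of every filter. Write $B_t=A+\Xi_t$, where $\Xi_t$ is supported on $V_{t-1}\times V_t$. By Observation 3, the entries of all the $\Xi_t$ are independent, with mean $0$ and variance at most $\eta=\Delta/s^3\le1$.

Expand $Z-Z_0$ according to the nonempty set $T\subseteq[k]$ of steps at which $\Xi_t$ is chosen, and let $m=|T|$. Removing these steps cuts the positions $0,\dots,k$ into $m+1$ intervals of total length $k-m$. Two of them are *outer*, containing $0$ or $k$, and the other $m-1$ are *inner*.

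For an interval $I=[t,t+\ell]$, let $M_I$ be $W_tAW_{t+1}\cdots AW_{t+\ell}$ restricted to rows $V_t$ and columns $V_{t+\ell}$. Here $W_0$ and $W_k$ are identity matrices, and the product is just $W_t$ when $\ell=0$. Distinct monomials in the entries of the $\Xi_t$ are orthogonal. Hence the conditional second moment of $Z-Z_0$ is at most
$$\psi^{2-2k}\sum_T\eta^m\prod_I\|M_I\|_F^2,\tag{4}$$
where $\|\cdot\|_F$ is the Frobenius norm.

Now fix only the sets $F_t,F'_t$, subject to $\mathcal E_1$, and average (4) over all $S_t,U_t$. We may drop the indicator of $\mathcal E_2$ because (4) is nonnegative. Different intervals use different positions, so their matrices are independent.

Put $\nu_I=\psi^{-2\ell}\,\mathbb E\|M_I\|_F^2$. For $v\in D_t$ we have $\mathbb EW_t(v)^2=1/q$. Combine this with the bound $\mathbb EY^2\le2a_\ell$ from Lemma 7 and with (2):

| Interval | $\ell=0$ | $\ell\ge1$ |
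|---|---|---|
| outer | $\nu_I=1$ | $\nu_I\le\dfrac2{q\psi}=\dfrac2\Delta$ |
| inner | $\nu_I=\dfrac{\lvert D_t\rvert}q\le\psi^2\dfrac{s^{3/2}}\Delta$ | $\nu_I\le\dfrac{2\lvert D_t\rvert}{q^2\psi}\le\psi^2\dfrac{s^{3/2}}\Delta\cdot\dfrac2\Delta$ |

If $f$ intervals have positive length, the expected term of $T$ is therefore
$$\psi^{2-2m}\eta^m\prod_I\nu_I\le\eta\,s^{-3(m-1)/2}(2/\Delta)^f.$$
If $m<k$ then $f\ge1$, and this is at most $2\eta/\Delta=2s^{-3}$. If $m=k\ge3$, it is at most $s^{-3}$. Summing over $T$ finishes the proof. ∎

*Proof of Theorem 4.* Lemma 5 gives the dimension. Let $\delta=5\cdot8^{k/2}s^{-3/2}$. By Lemma 9 and Markov's inequality, $\Pr[|Z_0-a_k(i,j)|>\delta]\le0.04$. By Lemma 10, $\Pr[|Z-Z_0|>\delta]\le0.06$. Adding the $0.03$ of Lemma 6 leaves a failure probability below $1/3$. ∎

## 6 Lower bounds

We hide a random wiring in the network and add switches, arranged so that each node that sees the wiring sees at most one switch. Two embeddings per node then let us run the decoder under *every* setting of the switches. Its answers reveal a constant fraction of the information in the wiring.

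### 6.1 Recovering a wiring from switches

In this section $s,M,N$ are positive integers and $M$ divides $N$. A *wiring* is a matrix $X\in[M]^{N\times s}$ whose rows are split into fixed blocks of $M$ rows, such that each column is a permutation of $[M]$ within each block. There are $(M!)^{sN/M}\ge(M/e)^{sN}$ wirings.

A *setting* is a matrix $z\in\{0,1\}^{s\times M}$. For $x\in[M]^s$, write $z(x)=\sum_{l=1}^sz_{l,x_l}$. Call $x,x'$ *far* if they differ in more than $s/2$ coordinates. Call two walk counts *incompatible* if no output is correct for both in the task at hand, which is walk estimation or the zero test. Put $M_0=2^{36}$ and $\gamma=1/13$.

**Lemma 11.** *Let $M\ge M_0$ and $\lambda>0$, and fix a distribution on settings. Suppose that networks $G(X,z)$ on $[n]$, of degree at most $\psi$, are given for all wirings $X$ and all $z$ in the support, with these properties.*

1. *There is a fixed set of at most $(k+1)N$ informed nodes. The view of each is determined by $X$ and one entry of $z$, whose position depends only on the node. The view of every other node is determined by $z$.*
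2. *Each row $u$ has a fixed pair of nodes whose entry in $A^k$ is $\lambda z(X_u)$.*
3. *If $x,x'$ are far, then $\lambda z(x)$ and $\lambda z(x')$ are incompatible with probability at least $\gamma$.*

*Then every embedding that solves the task from these views has dimension $\Omega(s\log M)$.*

*Proof.* Take a constant number of independent copies of the embedding, and use the median or majority answer. This gives failure probability at most $\gamma/16$ at dimension $d'=O(d)$. Fix the random string so that this bound holds on average over uniform $X$, uniform $u$ and random $z$.

Call row $u$ *bad for $X$* if its query fails with probability at least $\gamma/2$ over $z$. At most $1/8$ of the pairs $(X,u)$ are bad. So at least half of the wirings have at most $N/4$ bad rows. Call these wirings *good*.

The *table* of $X$ lists the embedding of each informed node for both values of its entry of $z$. It has at most $2(k+1)Nd'$ bits. By property 1, the table and $z$ determine all $n$ embeddings, and hence all outputs.

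Given a table and a row $u$, call $x\in[M]^s$ *plausible* if the output for $u$ is correct for the count $\lambda z(x)$ with probability more than $1-\gamma/2$. By property 3, no two plausible vectors are far. So there are at most $2^sM^{s/2}$ of them. By property 2, $X_u$ is plausible for the table of $X$ unless $u$ is bad.

A good wiring with a given table is thus specified by its set of bad rows, their values, and a plausible vector for each other row. This leaves at most $2^N2^{sN}M^{5sN/8}$ possibilities. Consequently
$$\tfrac12(M/e)^{sN}\le2^{2(k+1)Nd'}\,4^{sN}M^{5sN/8}.$$
Since $M^{1/8}\ge8e$, we obtain $2(k+1)d'\ge\frac s4\log M$. ∎

**Lemma 12.** *Let $\xi$ be a sum of independent symmetric variables with values in $\{-1,0,1\}$, and let its variance be $V\ge1/4$. Then $\Pr[|\xi|>\sqrt V/2]\ge\gamma$.*

*Proof.* We have $\mathbb E\xi^4\le V+3V^2\le7V^2$. The Paley–Zygmund inequality gives $\Pr[\xi^2>V/4]\ge(3/4)^2/7>\gamma$. ∎

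From now on, put $w=\lfloor\psi/2\rfloor\ge\psi/3$ and $\kappa=8\cdot6^{k-1}\varepsilon$. We take $c_k$ small enough that $\kappa\le1/M_0$.

### 6.2 The dependence on $n$

*Proof of Theorem 2.* Choose positive integers $s,b,g$ with $sg\le w$ and $bg\le w$. Set $M=\lfloor n/((k+1)bw)\rfloor$ and $N=bwM$. Divide the rows into $b$ classes of $w$ blocks each. The network has layers $0,\dots,k$.

For each $(l,m)\in[s]\times[M]$ there is a *gadget* with $bg$ nodes in each of the layers $1,\dots,k-1$. Consecutive layers of a gadget are completely joined, with one exception: layers $r$ and $r+1$ are completely joined if $z_{l,m}=1$, and have no edges between them otherwise. The first and last layers of the gadget are each split into $b$ *ports* of $g$ nodes.

Each row $u$ has *terminals* $i_u$ in layer $0$ and $j_u$ in layer $k$. Suppose $u$ is in class $c$. For every $l$, join $i_u$ to all of port $c$ in the first layer of gadget $(l,X_{ul})$, and join $j_u$ to all of port $c$ in its last layer.

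A terminal has degree $sg$, and each port is joined to exactly $w$ terminals. So all degrees are at most $2w\le\psi$. We have used $2N+(k-1)sMbg\le(k+1)N\le n$ nodes. These are the informed nodes, and the others are isolated.

Every edge joins consecutive layers. Since $k-r-1\ge r$, layers $r$ and $r+1$ are at distance at least $r$ from every terminal. A path can enter a gadget only from a terminal, so the switch of a gadget affects no $r$-hop view outside it. This is property 1 of Lemma 11.

A walk of length $k$ from $i_u$ to $j_u$ must advance one layer at each step. Property 2 follows, with $\lambda=g^2(bg)^{k-3}$.

*(a)* Take $s=w$ and $b=g=1$. Let the entries of $z$ be independent, each equal to $1$ with probability $1/(2s)$. Let $x,x'$ be far. Then $z(x)=0$ with probability at least $1/2$. More than $s/2$ entries are used by $x'$ and not by $x$. Independently, one of them is $1$ with probability at least $1-e^{-1/4}$. The product of these bounds exceeds $\gamma$, which is property 3. For large $C_k$ we have $M\ge M_0$ and $\log M=\Omega(\Lambda)$. Lemma 11 gives $\Omega(\psi\Lambda)$.

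*(b)* Take $b=s=\min\{w,\lfloor\kappa^{-2/3}\rfloor\}$ and $g=\lfloor w/s\rfloor$. Then $s=\Omega(s_*)$, $s\le s_*$ and $sg\ge\psi/6$. Let $z$ be uniform.

For far $x,x'$, each differing coordinate contributes an independent symmetric term of variance $1/2$ to $z(x)-z(x')$. By Lemma 12, with probability at least $\gamma$ the two counts differ by more than
$$\frac{\lambda\sqrt s}4=\frac{(sg)^{k-1}}{4s^{3/2}}\ge\frac{\kappa\,\psi^{k-1}}{4\cdot6^{k-1}}=2\varepsilon\psi^{k-1}.$$
This is property 3. For large $C_k$, the assumption $n/\psi\ge C_ks_*^2$ gives $M\ge\max\{M_0,\sqrt{n/\psi}\}$. Lemma 11 gives $\Omega(s_*\Lambda)$. ∎

The exponent $2/3$ can be read off this example. Each of the $s$ gadgets between $i_u$ and $j_u$ carries about $s^{-2}\psi^{k-1}$ walks. Random switches therefore move the count by about $s^{-3/2}\psi^{k-1}$.

### 6.3 The term independent of $n$

**Lemma 13.** *Under the assumptions of Theorem 1, every 1-hop embedding for walk estimation has dimension $\Omega(\min\{Q,\ \psi\log\psi,\ \psi\Lambda\})$.*

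*Proof.* If $w<M_0$, it suffices to rule out dimension $0$. A chain of $k-1$ completely joined layers of width $w$ between $i$ and $j$ has $A^k_{ij}=w^{k-1}>2\varepsilon\psi^{k-1}$. It must be distinguished from the empty network, so $d\ge1$.

Suppose now that $w\ge M_0$. Set
$$s=\min\Big\{w,\Big\lfloor\frac{\kappa^{-2}}{M_0}\Big\rfloor\Big\},\qquad M=\min\Big\{s,\Big\lfloor\frac{\kappa^{-2}}s\Big\rfloor,\Big\lfloor\frac n{(k+1)w}\Big\rfloor\Big\},$$
and put $g=\lfloor w/s\rfloor$ and $N=wM$. Then $M_0\le M\le s$ and $sM\le\kappa^{-2}$. Let $z$ have exactly one $1$ in each of its $s$ rows, at independent uniform positions.

Layer $0$ has a node $i_u$ for each row $u$ of $X$. Layer $1$ has a port of $g$ nodes for each $(l,m)\in[s]\times[M]$. Layers $2,\dots,k-1$ have $w$ nodes each, and layer $k$ is a single node $j$. All other nodes are isolated. Join $i_u$ to all of port $(l,X_{ul})$ for every $l$. Join port $(l,m)$ completely to layer $2$ when $z_{l,m}=1$. Completely join consecutive layers among $2,\dots,k$.

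The layers hold at most $(k+1)N\le n$ nodes, and all degrees are at most $2w$. Take layers $0$ and $1$ as the informed nodes. Properties 1 and 2 of Lemma 11 then hold for 1-hop views and the pairs $(i_u,j)$, with $\lambda=gw^{k-2}\ge\psi^{k-1}/(6^{k-1}s)$.

For far $x,x'$, each differing coordinate contributes an independent symmetric term of variance $2/M$. The total variance is at least $s/M\ge1$. By Lemma 12, with probability at least $\gamma$ the counts differ by more than
$$\frac\lambda2\sqrt{\frac sM}\ge\frac{\psi^{k-1}}{2\cdot6^{k-1}\sqrt{sM}}\ge4\varepsilon\psi^{k-1}.$$
Lemma 11 gives $d=\Omega(s\log M)$.

If $s<w$, then $s=\Omega(\varepsilon^{-2})=\Omega(Q)$. If $s=w$, then $M=\Omega(\min\{\psi,1/(\varepsilon^2\psi),n/\psi\})$. Since also $M\ge2$, the claim follows in this case too. ∎

### 6.4 Matching the bounds

*Proof of Theorem 1.* For the upper bound, adjacency rows take $O(\psi\Lambda)$ bits. Let $s=\lceil(10\cdot8^{k/2}/\varepsilon)^{2/3}\rceil$, which is at least $s_0$ when $c_k$ is small. If $s\le\psi$, Theorem 4 gives $O(\varepsilon^{-2/3}\Lambda+Q)$. If $s>\psi$, then $\psi\Lambda=O(\varepsilon^{-2/3}\Lambda)$, so adjacency rows already meet this bound.

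For the lower bound, it suffices to show $d=\Omega(\min\{\psi\Lambda,\ s_*\Lambda+Q\})$.

Suppose first that $n\ge C_k\psi s_*^2$. Theorem 2(b) gives $d=\Omega(s_*\Lambda)$, which is enough if $s_*=\psi$. Otherwise $\varepsilon>\psi^{-3/2}$, so $Q=O(\psi\log\psi)$ and Lemma 13 gives $d=\Omega(\min\{Q,\psi\Lambda\})$. Averaging the two bounds gives the claim.

Suppose instead that $n<C_k\psi s_*^2$. Since $2\le s_*\le\psi$, we have $\Lambda=O(\log s_*)=O(\log\psi)$. So Lemma 13 again gives $d=\Omega(\min\{Q,\psi\Lambda\})$. Also $\varepsilon^{-2}\ge s_*^3$, so (1) gives $Q\ge s_*\log(1+s_*^2)=\Omega(s_*\Lambda)$. The claim follows. ∎

## 7 Conclusion and open questions

Compressed adjacency rows support common-neighbor queries at a dimension independent of $n$. For every fixed $k\ge3$ and small $\varepsilon$, walk counts need $\Theta(\min\{\psi,\varepsilon^{-2/3}\}\log n)$ bits per node as $n$ grows. In that limit, seeing more hops saves at most a constant factor until the view reaches half the walk.

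Our constants are large and depend on $k$, the hash functions are idealized, and we have not tested SCOUT on data. The right dependence on $k$ is open, and matters for measures that mix walks of all lengths. Repetition achieves failure probability $\rho$ at the cost of a factor $O(\log(1/\rho))$, and we do not know when that factor is needed. Finally, for $1<r<k/2$ we have determined the coefficient of $\log n$ up to constants, but not the term independent of $n$.
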